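# A Short Proof of Local Strong Consistency for Monotone Delta Sequence Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Poniatowski and Weißbach bounds, almost surely, the error of a ratio estimator uniformly over intervals of small mass. We give a one-page proof, with a smaller constant, under their conditions (L1)–(L9) and their standing assumption that the estimator is nondecreasing and right-continuous. The proof uses only convexity, Markov's inequality, the Borel–Cantelli lemma and Kolmogorov's zero–one law. An example shows that monotonicity cannot be omitted. A separate refinement gives the best possible constant under the same assumptions.

**Keywords** empirical process · oscillation modulus · strong consistency · hazard rate · left-truncation

**Mathematics Subject Classification** 62G20 · 60F15 · 62N02

## 1 Introduction

A kernel estimate of a density or a hazard rate depends on the increments of a cumulative estimate over short intervals. Its uniform rate of convergence is therefore governed by the largest error among these increments. For the empirical distribution function, Bahadur (1966) bounded such errors near a point by means of a grid, monotonicity and Bernstein's inequality. Stute (1982) found the exact order of the largest error. Schäfer (1986) treated the Kaplan–Meier estimator, and Härdle, Janssen and Serfling (1988) used the grid method for monotone families of functions. Another approach, recently simplified by Portier (2026), obtains relative deviation bounds from symmetrization and shatter coefficients.

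Poniatowski and Weißbach (2009), cited below as PW, state a single theorem for a ratio estimator that covers complete, censored and truncated data. Their argument combines a variance estimate, the Bennett–Hoeffding inequality and the Hewitt–Savage law. It does not establish uniformity: the second step of their Section A.3 applies the Borel–Cantelli lemma to one interval at a time and then passes to the supremum over uncountably many intervals. The later report by Weißbach, Poniatowski and Krämer (2011) also starts from Hoeffding's inequality.

The purpose of this note is a short and complete proof of Theorem 1 of PW in their model, in which the estimator is nondecreasing and right-continuous. Three observations make it simpler than their argument, and simpler than its natural completion by a grid and Bernstein's inequality.

1. The increments are nonnegative and bounded, so one line of convexity controls their exponential moments by their mean. We use that line directly. No variance is computed and no tail inequality is quoted or derived.
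2. One grid of $n$ cells, independent of the bandwidth, and the crude count of $n^2$ intervals already improve the constant of PW.
3. Estimating the denominator causes an error of smaller order. It drops out of the limit, which is then a tail variable, so no exchangeability argument is needed.

The individual tools are classical. The exponential method is due to Chernoff (1952), and the convexity bound is in Hoeffding (1963). Rounding to a grid is the Glivenko–Cantelli device, as used by Bahadur. The comparison with an estimator that has the true denominator is taken from PW, but none of their results is used.

## 2 Model and Notation

Let $\mathbf S_1,\mathbf S_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$, and let $S_i^1$ be the first coordinate of $\mathbf S_i$. Let $G:\mathbb R\to[0,\infty)$ be continuous, and let $G_n\ge 0$ be an estimate of $G$ that is symmetric in $\mathbf S_1,\dots,\mathbf S_n$. Given weights $\Delta_i^x=\Delta^x(\mathbf S_i)\ge0$, a function $\Psi$ is estimated on $[A,B]$ by

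$$
\Psi_n(x)=\frac1n\sum_{i=1}^n\frac{N_i(x)}{G_n(S_i^1)},\qquad N_i(x)=\mathbf 1_{\{S_i^1\le x\}}\Delta_i^x . \tag{1}
$$

The ratios are understood to be defined. That is, $G(S_i^1)$ and $G_n(S_i^1)$ are positive unless $N_i$ vanishes on $[A,B]$, in which case the $i$th summand is zero.

We keep the standing assumption of Section 2 of PW:

**(S)** The estimates $\Psi_n$, $n\ge1$, are nondecreasing and right-continuous on $[A,B]$.

Equivalently, each $N_i$ is almost surely nondecreasing and right-continuous there. Indeed, $\Psi_1$ is a positive multiple of $N_1$, the $N_i$ are identically distributed, and the converse is clear from (1). PW rely on this monotonicity in their variance bound (20), and it holds in their applications.

For $J=[a,b]$ and a function $f$, write $f(J)=f(b)-f(a)$, and put $f(\emptyset)=0$. For a positive sequence $(p_n)$, set

$$
\|f\|_n=\sup_{J\subseteq[A,B],\ \Psi(J)\le p_n}|f(J)|,\qquad r_n=\sqrt{p_n\log(n)/n}.
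$$

## 3 Local consistency of the general estimator

The conditions are those of PW, with their numbering.

- **(L1)** $A<B$ are real numbers.
- **(L2)** On $[A,B]$, $\Psi$ is positive, continuous and strictly increasing.
- **(L3)** $0\le\Delta_i^x\le\Delta_{max}<\infty$ for $x\in[A,B]$.
- **(L4)** $M=\sup_{[A,B]}1/G$ is finite, and $[\mathbf 1_{\{x\le a\}}\Delta_i^a-\mathbf 1_{\{x\le b\}}\Delta_i^b]/G(x)<2\Delta_{max}M$ for all $a,b\in[A,B]$ and $x\in\mathbb R$.
- **(L5)** $[\mathbf 1_{\{x\le a\}}\Delta_i^a-\mathbf 1_{\{x\le b\}}\Delta_i^b]\,[G(x)-G_n(x)]=0$ whenever $x\notin[a,b]\subseteq[A,B]$.
- **(L6)** $E[N_i(x)/G(S_i^1)]=\Psi(x)$ for $x\in[A,B]$.
- **(L7)** $\limsup_n\sqrt{n/\log n}\,\sup_{[A,B]}|G_n-G|$ is almost surely a constant, at most $D_G<\infty$.
- **(L8)** The intervals considered are $J=[a,b]$ with $A\le a\le b\le B$.
- **(L9)** $p_n>0$, $p_n\to0$ and $np_n/\log n\to\infty$.

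**Theorem 1** *Under (S) and (L1)–(L9), there is a constant $D$ such that*

$$
P\left\{\limsup_{n\to\infty}\frac{\sup_{J\subseteq[A,B],\,\Psi(J)\le p_n}|\Psi_n(J)-\Psi(J)|}{\sqrt{p_n\log(n)/n}}=D\right\}=1
$$

*and*

$$
0\le D\le4\sqrt{\Delta_{max}M}<2\Big(\sqrt{2(2\Delta_{max}M+\Psi(B))}+D_GM\Big).
$$

The last expression is the bound stated by PW. Ours results from deleting $\Psi(B)$ and $D_G$ in it.

PW do not repeat (S) in the list (L1)–(L9). It must nevertheless be read as part of their theorem, which is false otherwise.

**Proposition 1** *There is a model satisfying (L1)–(L9), with continuous but not monotone $\Psi_n$, in which $\limsup_n\|\Psi_n-\Psi\|_n/r_n=\infty$ almost surely.*

For the proof of Theorem 1, put $\kappa=2\Delta_{max}M$ and

$$
Y_i(x)=\frac{N_i(x)}{G(S_i^1)},\qquad \Psi_n^*=\frac1n\sum_{i=1}^nY_i,\qquad W_n=\Psi_n^*-\Psi .
$$

The $Y_i$ are i.i.d. random functions. By (S), (L4) at $x=S_i^1$, and (L6), they are nondecreasing and satisfy

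$$
0\le Y_i(J)\le\kappa,\qquad E\,Y_i(J)=\Psi(J). \tag{2}
$$

We bound $W_n$ from (2) and then show that $\Psi_n-\Psi_n^*$ is negligible. Section A.1 contains the whole argument. Proposition 1 is proved in Section A.2.

## 4 Optimal constant of the local rate

The next result is not needed for Theorem 1. It shows that the same convexity bound, with a more careful count of the intervals, gives the best possible constant.

**Theorem 2** *Under (S) and (L1)–(L9), the constant in Theorem 1 satisfies $D\le2\sqrt{\Delta_{max}M}$. No factor smaller than $2$ is valid for all models and sequences $(p_n)$ satisfying these assumptions.*

The proof is in Section A.3.

**Remark 1** The proofs use (L3) and the second part of (L4) only through (2). For any $\kappa$ satisfying (2), they give $D\le\sqrt{8\kappa}$ in Theorem 1 and $D\le\sqrt{2\kappa}$ in Theorem 2. From (L7) they use only that $\sup_{[A,B]}|G_n-G|=O(\sqrt{\log(n)/n})$ almost surely. They use neither the symmetry of $G_n$ nor the positivity of $\Psi$.

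## 5 Applications

We recover the two local applications of PW, their Theorems 4 and 6. In both, the bound $\sqrt{8\kappa}$ is already smaller than their constant. We state the sharper bound $\sqrt{2\kappa}$.

### 5.1 Local convergence of the empirical distribution function

**Theorem 3** *Let $F_n$ be the empirical distribution function of an i.i.d. sample from $F$, where $F$ is continuous and strictly increasing on $[A,B]$. Under (L9), and with $\Psi=F$, $\limsup_n\|F_n-F\|_n/r_n$ is almost surely a constant $D\le\sqrt2$.*

*Proof* Take $\Delta_i^x=G=G_n=1$. Then $\Psi_n=F_n$, and Remark 1 applies with $\kappa=1$. □

### 5.2 Local convergence of the cumulative hazard under truncation and censoring

Let the lifetime $T$, the censoring time $C$ and the entry time $L$ be independent, with continuous distribution functions $F^T,F^C,F^L$. Put $X=\min(T,C)$, $\delta=\mathbf 1_{\{T<C\}}$ and $\alpha=P(L\le X)$. The observations $(X_i,L_i,\delta_i)$ are i.i.d. with the law of $(X,L,\delta)$ given $L\le X$. Define

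$$
G=\alpha^{-1}F^L(1-F^T)(1-F^C),\qquad G_n(x)=\frac1n\sum_{i=1}^n\mathbf 1_{\{L_i\le x\le X_i\}},
$$

$$
\Lambda=-\log(1-F^T),\qquad \Lambda_n(x)=\frac1n\sum_{i=1}^n\frac{\mathbf 1_{\{X_i\le x\}}\delta_i}{G_n(X_i)} .
$$

**Theorem 4** *Suppose that $F^L(A)>0$, $F^T(B)<1$, $F^C(B)<1$, and that $\Lambda$ is strictly increasing on $[A,B]$. Under (L9), and with intervals measured by $\Lambda$, $\limsup_n\|\Lambda_n-\Lambda\|_n/r_n$ is almost surely a constant $D\le\sqrt{2M}$, where $M=\sup_{[A,B]}1/G$.*

*Proof* Take $S_i^1=X_i$ and $\Delta_i^x=\delta_i$. Then (S) and (L5) hold, and $Y_i(J)\le M<\infty$. For $x\le B$, independence gives

$$
P(X_i\in dx,\ \delta_i=1)=\alpha^{-1}F^L(x)(1-F^C(x))\,dF^T(x)=G(x)\,d\Lambda(x).
$$

Hence (L6) holds with $\Psi(x)=\int_{-\infty}^x\mathbf 1_{\{G>0\}}\,d\Lambda$, which has the same increments as $\Lambda$ on $[A,B]$.

Next, $G_n(x)=n^{-1}\sum_i\mathbf 1_{\{L_i\le x\}}-n^{-1}\sum_i\mathbf 1_{\{X_i<x\}}$ has mean $G(x)$. Every empirical distribution function satisfies $P(\sup|F_n-F|>\varepsilon)\le2e^{-2n\varepsilon^2}$ (Massart 1990). With $\varepsilon=\sqrt{\log(n)/n}$, the Borel–Cantelli lemma gives $\sup|G_n-G|=O(\sqrt{\log(n)/n})$ almost surely. Remark 1 now applies with $\kappa=M$. □

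## A Proofs

### A.1 Local convergence

We prove Theorem 1 in four steps. By (L9), $1/n=o(r_n)$ and $r_n=o(p_n)$.

**Step 1: grid intervals.** For real $t$ and $0\le y\le\kappa$, convexity gives $e^{ty/\kappa}\le1+(e^t-1)y/\kappa$. By (2), therefore, $E\,e^{tY_i(J)/\kappa}\le\exp\{(e^t-1)\Psi(J)/\kappa\}$. Multiplying over $i\le n$, we obtain

$$
E\,e^{nZ_n(t,J)/\kappa}\le1,\qquad\text{where } Z_n(t,J)=tW_n(J)-(e^t-1-t)\Psi(J). \tag{3}
$$

Using (L2), cut $[A,B]$ into $n$ closed cells of equal mass $h_n=\Psi([A,B])/n=o(r_n)$. Call a union of consecutive cells a *grid interval*. There are at most $n^2$ of them. Put

$$
t_n=\sqrt{8\kappa}\,r_n/p_n\to0 .
$$

By (3) and Markov's inequality, $P\{Z_n(t,I)>4\kappa\log(n)/n\}\le n^{-4}$. The sum of these probabilities over all grid intervals $I$ and $t=\pm t_n$ is at most $2n^{-2}$. By the Borel–Cantelli lemma, almost surely none of these events occurs once $n$ is large.

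Give $t$ the sign of $W_n(I)$, use $e^{-t_n}-1+t_n\le e^{t_n}-1-t_n$, and divide by $t_n$. Almost surely, for large $n$ and all grid intervals $I$,

$$
|W_n(I)|\le\frac{e^{t_n}-1-t_n}{t_n}\,\Psi(I)+\frac{4\kappa\log n}{n\,t_n}. \tag{4}
$$

The coefficient of $\Psi(I)$ is $(\tfrac12+o(1))t_n$, and the last term equals $\tfrac12t_np_n$.

**Step 2: all intervals.** Let $0<\Psi(J)\le p_n$. Let $I^+$ be the smallest grid interval containing $J$, and let $I^-$ be the union, possibly empty, of the cells contained in $J$. Both masses are within $2h_n$ of $\Psi(J)$. Since $\Psi_n^*$ is nondecreasing,

$$
W_n(I^-)-2h_n\le W_n(J)\le W_n(I^+)+2h_n .
$$

Hence (4) gives, almost surely,

$$
\|W_n\|_n\le\big(\tfrac12+o(1)\big)t_n(p_n+2h_n)+\tfrac12t_np_n+2h_n=\big(\sqrt{8\kappa}+o(1)\big)r_n. \tag{5}
$$

**Step 3: the denominator.** We have $G\ge1/M$ on $[A,B]$. By (L7), therefore, $\eta_n=\sup_{[A,B]}|G/G_n-1|=O(\sqrt{\log(n)/n})$ almost surely. In the identity

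$$
\Psi_n(J)-\Psi_n^*(J)=\frac1n\sum_{i=1}^nY_i(J)\left(\frac{G(S_i^1)}{G_n(S_i^1)}-1\right),
$$

the terms with $S_i^1\notin J$ vanish by (L5). Since $Y_i(J)\ge0$, the right side is at most $\eta_n\Psi_n^*(J)$ in absolute value. By (5), almost surely,

$$
\|\Psi_n-\Psi_n^*\|_n\le\eta_n\big(p_n+\|W_n\|_n\big)=O(\sqrt{p_n}\,r_n)=o(r_n).
$$

Thus, almost surely,

$$
\limsup_n\frac{\|\Psi_n-\Psi\|_n}{r_n}=\limsup_n\frac{\|W_n\|_n}{r_n}\le\sqrt{8\kappa}=4\sqrt{\Delta_{max}M}. \tag{6}
$$

**Step 4: the limit is constant.** By right-continuity and (L2), the supremum $\|W_n\|_n$ may be restricted to endpoints in $\mathbb Q\cup\{B\}$, so it is measurable. Deleting the first $m$ summands of $\Psi_n^*$ changes it by at most $m\kappa/n=o(r_n)$. The second limit superior in (6) is therefore a tail variable of $(\mathbf S_i)$. By Kolmogorov's zero–one law it is almost surely a constant $D$. □

### A.2 Divergence without monotonicity

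To prove Proposition 1, take $[A,B]=[0,1]$, $G=G_n=1$ and $p_n=n^{-1/2}$. Let $\mathbf S_i=(0,\xi_i)$ with independent fair signs $\xi_i$, and put

$$
\Delta_i^x=1+x+\xi_ix^{1/4},\qquad 0\le x\le1 .
$$

Conditions (L1)–(L9) hold with $\Psi(x)=1+x$, $\Delta_{max}=3$, $M=1$ and $D_G=0$. For $J=[0,p_n]$,

$$
\frac{|\Psi_n(J)-\Psi(J)|}{r_n}=\frac{|\xi_1+\dots+\xi_n|}{\sqrt n}\cdot\frac{n^{1/8}}{\sqrt{\log n}} .
$$

By the central limit theorem this tends to infinity in probability, and hence almost surely along a subsequence. □

### A.3 Optimal constant

We prove the two assertions of Theorem 2.

**Upper bound.** We replace the count in Step 1 by a weighted count that is valid for all $n$ at once, in the manner of Robbins (1970). For fixed $t$ and $I$, the sequence $e^{nZ_n(t,I)/\kappa}$ is a product of independent positive factors of mean at most one. It is thus a nonnegative supermartingale starting at $1$. By the inequality of Ville (1939), such a sequence ever exceeds $w$ with probability at most $1/w$.

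For integers $j,k\ge1$, take $t=\pm e^{-\sqrt j}$, and let $I$ consist of $l$ consecutive cells of the partition into $2^k$ cells of equal mass. Assign to this choice the weight $w=j^2k^32^kl$. For given $k$ and $l$ there are at most $2^k$ intervals, so

$$
\sum\frac1w\le2\sum_jj^{-2}\sum_kk^{-3}\sum_{l\le2^k}\frac1l<\infty .
$$

Apply Ville's inequality at the levels $cw$ and let $c\to\infty$. Almost surely there is a finite random $c$ such that

$$
Z_n(t,I)\le\kappa\log(cw)/n\qquad\text{for all } n \text{ and all these choices.} \tag{7}
$$

For large $n$, put $\tau_n=\sqrt{2\kappa}\,r_n/p_n$ and $j=\lceil\log^2\tau_n\rceil$, and choose $k$ with $2^{k-1}<\sqrt{n/p_n}\le2^k$. Then $t_n=e^{-\sqrt j}\sim\tau_n$. The cell mass $h_n$ has order $\sqrt{p_n/n}=o(r_n)$. Moreover, $j=O(\log^2n)$ and $k=O(\log n)$.

A grid interval of mass at most $p_n+2h_n$ has $2^kl=O(4^kp_n)=O(n)$. Hence $\log(cw)\le(1+o(1))\log n$, uniformly over these intervals. By (7), they satisfy (4) with the factor $4$ replaced by $1+o(1)$. Step 2 now gives

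$$
\|W_n\|_n\le(1+o(1))\left(\frac{\tau_np_n}{2}+\frac{\kappa\log n}{n\tau_n}\right)=\big(\sqrt{2\kappa}+o(1)\big)r_n .
$$

By the equality in (6), $D\le\sqrt{2\kappa}=2\sqrt{\Delta_{max}M}$.

**Optimality.** We use the following theorem of Stute (1982). Let $F_n$ be the empirical distribution function of independent uniform variables $U_i$ on $[0,1]$. Suppose that $a_n\downarrow0$, $na_n\uparrow\infty$, $\log(1/a_n)=o(na_n)$ and $\log(1/a_n)/\log\log n\to\infty$. Then, almost surely,

$$
\sup_{J\subseteq[0,1],\ |J|\le a_n}\big|F_n(J)-|J|\big|\sim\sqrt{2a_n\log(1/a_n)/n}.
$$

Fix $0<\theta<1$. Take $[A,B]=[0,1]$, $\mathbf S_i=(-1,U_i)$, $p_n=2\theta n^{-\theta}$, and

$$
\Delta_i^x=1-\theta+\theta\mathbf 1_{\{U_i\le x\}},\qquad G(x)=G_n(x)=\min\{1,\max(\tfrac12,1+x)\}.
$$

The ratio in (L4) is at most $2\theta$ for $x<0$ and at most $1$ for $x\ge0$. Thus (S) and (L1)–(L9) hold with $\Delta_{max}=M=1$ and $\Psi(x)=2(1-\theta+\theta x)$.

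Here $\Psi(J)=2\theta|J|$ and $\Psi_n(J)=2\theta F_n(J)$. Stute's theorem with $a_n=n^{-\theta}$ gives $\|\Psi_n-\Psi\|_n\sim2\theta r_n$ almost surely. So $D=2\theta$, which is arbitrarily close to $2$. □
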